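# Bayesian Learning in Mis-specified Models with Unbounded Statistical Surprise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schinkel, Tuinstra and Vermeulen proved that Bayesian firms with mis-specified demand conjectures reach a conjectural equilibrium if they meet 'no statistical surprise'. This means that the log likelihood ratio between the objective and the subjective law of a firm's sales stays bounded. We determine how fast this ratio may grow instead. In their model, beliefs and decisions converge whenever the ratio and the dispersion of beliefs are at most $\psi(I_t)$, where $I_t$ is a clock that records the firm's information and $\int^\infty\sqrt{\psi(u)}\,u^{-3/2}du<\infty$. A clock that stands still gives their theorem. For smooth, well identified, finite-dimensional conjectures and any prior, calendar time can serve as the clock, so that surprise of order $t/(\log t)^{2+\varepsilon}$ is harmless. The test is exact: surprise of order $t/(\log t)^2$ can keep prices oscillating with probability one. If parameters are identified and there are finitely many self-confirming equilibria, sublinear surprise is necessary and sufficient for convergence to one of them. When best-fitting parameters are unique and priors have full support, a similar result holds for Berk–Nash equilibria.

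*Journal of Economic Literature* Classification Numbers: C11, C62, D43, D83.

KEYWORDS: Price formation, Bayesian learning, Conjectural equilibrium, Absolute continuity, Global stability.

## 1. Introduction

If prices are set by firms rather than by an auctioneer, a theory of price adjustment must explain how firms revise their view of the market. Schinkel, Tuinstra and Vermeulen (2000, 2002), henceforth STV, give such an explanation. Each firm takes itself for a monopolist, learns the parameters of its demand by Bayes' rule, and maximizes expected profit. STV prove that beliefs and prices converge to a conjectural equilibrium, provided that the objective law of each firm's sales is absolutely continuous with respect to the law the firm expects. They call this 'no statistical surprise'.

The condition allows a firm only a finite total of forecast error over its infinite life. That is very little. We show that the condition *must* fail when parameters are identified, priors have no atoms, and the market has countably many self-confirming equilibria. The natural question is then how much surprise the price process can absorb.

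We measure a firm's surprise at date $t$ by the log likelihood ratio $S_t$ of the two laws. The STV condition says that $S_t$ is bounded, and $S_t$ never grows faster than linearly. Our answer is an integral test on a bound $\psi$ for surprise,
$$\int_1^\infty \frac{\sqrt{\psi(u)}}{u^{3/2}}\,du<\infty .$$
The function $u/(\log u)^{2+\varepsilon}$ passes this test, and $u/(\log u)^2$ does not.

Our main result, Theorem 1, holds under the standing assumptions of STV. Beliefs and decisions converge if surprise and the dispersion of beliefs are bounded by such a $\psi$, evaluated on a clock that records the firm's information. The theorem of STV is the case of a constant clock. If every decision identifies the parameter at a linear rate and the family of conjectures has polynomial entropy, the clock can be calendar time, whatever the prior (Corollary 1). Theorem 5 shows that the test is exact, among bounds $\psi$ of regular growth, for every smooth, well identified, finite-dimensional firm whose prior density is bounded away from zero.

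Three further results complete the picture. With identified parameters, surprise is sublinear exactly when beliefs approach the set of self-confirming equilibria (Theorem 2). With unique best-fitting parameters and priors of full support, there is a counterpart for markets in which no conjecture fits and surprise grows linearly (Theorem 3). Without identification, the test in calendar time still keeps decisions near a self-confirming equilibrium at most dates (Theorem 4), but no unbounded bound in calendar time guarantees that beliefs converge (Example 3).

Two literatures bear on these results. The first weakens the absolute continuity used by Blackwell and Dubins (1962) and Kalai and Lehrer (1993). Sandroni (1998) characterizes convergence to Nash equilibrium by almost absolute continuity. Lehrer and Smorodinsky (1996) and Ryabko and Hutter (2006) are closest to our hypothesis. They show that subexponential likelihood ratios make forecasts accurate on average. Accurate forecasts need not converge, however. In our oscillating market, forecast errors tend to zero.

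The second literature starts from the Berk–Nash equilibrium of Esponda and Pouzo (2016). Heidhues, Kőszegi and Strack (2021) prove convergence in one-dimensional models. Esponda, Pouzo and Yamamoto (2021) and Fudenberg, Lanzani and Strack (2021) study a single agent with finitely many actions. Frick, Iijima and Ishii (2023) derive convergence from an order on the accuracy of models, and Murooka and Yamamoto (2023) study stability with several players. These papers place conditions on the primitives. Like STV, we place a condition on the history that the market generates, so our results do not subsume theirs. In return, we allow any number of firms, infinite-dimensional parameters and continua of equilibria. To our knowledge, no growth threshold on surprise for the convergence of beliefs was known.

We borrow several tools. Transferring a subjective statement to the objective law at the cost of a likelihood ratio goes back to Schwartz (1965), and Kleijn (2021) develops it as remote contiguity. Hellinger bounds on a finite net are standard in statistics. Weighing errors against accumulated information follows Lai and Wei (1982). Slow drift along a continuum of rest points is familiar from stochastic approximation (Benaïm, 1999).

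Section 2 recalls the model, and Section 3 defines surprise. Section 4 proves the main theorem. Section 5 gives necessary and sufficient conditions, Section 6 treats unidentified models, and Section 7 shows that the test is exact. Technical estimates are in two appendices.

## 2. The Model

We use the model of STV and keep the numbering of their assumptions.

OBJECTIVE AND PERCEIVED DEMAND

There are $n$ firms. Firm $i$ has a space $P_i$ of decisions, a space $X_i$ of sales, and a space $\Theta_i$ of worlds with at least two elements. All are compact metric spaces, and we write $d$ for each metric. Bold letters denote vectors with one coordinate per firm.

Densities on $X_i$ are taken with respect to a probability measure $\nu_i$ of full support. Objective demand has density $f_i(x_i\mid\mathbf p)$. In world $\theta_i$ the firm conjectures the density $g_i(x_i\mid p_i,\theta_i)$. Its profit is $\pi_i(p_i,x_i)$. The functions $f_i$, $g_i$ and $\pi_i$ are continuous.

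A belief $\mu_i$ is a probability measure on $\Theta_i$, and beliefs carry the weak topology. Expected profit is $\Pi_i(p_i,\mu_i)=\iint\pi_i g_i\,d\nu_i\,d\mu_i$. The next two assumptions are **maintained throughout**.

**Assumption 1.** For each belief $\mu_i$, the function $\Pi_i(\cdot,\mu_i)$ has a unique maximizer $p_i(\mu_i)$.

**Assumption 2.** Each $g_i$ is strictly positive.

The map $\mu_i\mapsto p_i(\mu_i)$ is then continuous (STV, 2000, Lemma 14). The following assumption is used only where we say so.

**Assumption 3.** For every $p_i$, distinct worlds give distinct densities $g_i(\cdot\mid p_i,\theta_i)$.

LEARNING AND EQUILIBRIUM

At date $t=0,1,\dots$ firm $i$ holds belief $\mu_{it}$ and decides $p_{it}=p_i(\mu_{it})$. Given the past of all firms, its sales $x_{i,t+1}$ have density $f_i(\cdot\mid\mathbf p_t)$. The firm observes its own sales only, and updates by Bayes' rule. 'Almost surely' refers to the objective law of this process unless we name another law.

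**Definition 1.** A belief $\mu_i$ is an *individual conjectural equilibrium* if no observation made at the decision $p_i(\mu_i)$ changes it. A vector of such beliefs is a *conjectural equilibrium*. A vector $\boldsymbol\mu$ is *self-confirming* if, for every $i$,
$$g_i(\cdot\mid p_i(\mu_i),\theta_i)=f_i(\cdot\mid\mathbf p(\boldsymbol\mu))\quad\text{for $\mu_i$-almost all }\theta_i .$$
We write $\mathcal E$ for the set of self-confirming vectors. ◁

The set $\mathcal E$ is compact, and its elements are conjectural equilibria. Under Assumption 3 they are vectors of point masses.

Let $\rho_i$ be the objective law of firm $i$'s sequence of sales. Let $\Lambda_i$ be the joint law of the world and this sequence when the world is drawn from $\mu_{i0}$ and sales follow $g_i$. Its marginal $\lambda_i$ on sequences is the firm's subjective law.

**Assumption 4** (no statistical surprise). For every $i$, $\rho_i$ is absolutely continuous with respect to $\lambda_i$.

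Theorems 7 and 8 of STV (2000) state that, under Assumption 4, beliefs and decisions almost surely converge to a conjectural equilibrium. We do not make this assumption.

When discussing one firm we drop the index $i$ and write $f_s=f_i(\cdot\mid\mathbf p_s)$. The letter $K$, and constants implied by $O(\cdot)$, are finite but may depend on the history and change from line to line.

**Example 1.** A firm sets a price $p\in[\frac58,\frac78]$ and sells $1+x-p$ units at no cost, where $x\in\{0,1\}$ is an observed state of demand. It conjectures that $x=1$ with probability $\theta\in[\frac14,\frac34]$, and its prior is uniform. With posterior mean $m_t$, it sets $p_t=(1+m_t)/2$. Let $z_t$ be the frequency of $x=1$ in the first $t$ observations, and let $\bar z_t$ be the point of $[\frac14,\frac34]$ nearest to $z_t$. Lemma 7 in Appendix B gives
$$|m_t-\bar z_t|\le 3t^{-1/2}.\tag{1}$$
We call this firm *elementary*. ◁

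## 3. Statistical surprise

The firm's forecast at date $s$ is $q_s=\int g(\cdot\mid p_s,\theta)\,d\mu_s$. Put
$$L_t(\theta)=\prod_{s<t}g(x_{s+1}\mid p_s,\theta),\qquad Q_t=\int L_t\,d\mu_0=\prod_{s<t}q_s(x_{s+1}),\qquad F_t=\prod_{s<t}f_s(x_{s+1}).$$
Let $\bar f_s$ be the objective conditional expectation of $f_s$ given the firm's own sales up to date $s$.

**Definition 2.** The firm's *surprise* at date $t$ is
$$S_t=\sum_{s<t}\log\frac{\bar f_s(x_{s+1})}{q_s(x_{s+1})}.$$
It is the logarithm of $d\rho/d\lambda$ on the first $t$ observations. ◁

The increments of $S_t$ are at most $\log(\max f/\min g)$. By the Lebesgue decomposition along a filtration (Durrett, 2019, Theorem 4.3.5),
$$\rho\big(A\cap\{\sup\nolimits_t S_t<\infty\}\big)=0\quad\text{whenever }\lambda(A)=0,\tag{2}$$
and Assumption 4 holds exactly when every firm's surprise is almost surely bounded above.

Surprise can be estimated from the squared forecast errors $e_s=\int(f_s-q_s)^2/q_s\,d\nu$. The next three lemmas are proved in Appendix A.

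**Lemma 1.** *Almost surely, for some $K$ and all $t$,*
$$-K\le S_t\le K+\log(F_t/Q_t)\le 2K+\sum_{s<t}e_s .$$

The second lemma says that a firm can come to believe what it once thought very unlikely only by being very surprised.

**Lemma 2.** *Let $\tau_1,\tau_2,\dots$ be stopping times for the firm's own history. Let $\Phi_k\ge0$ be a measurable function of $\theta$ and the history up to $\tau_k$, equal to zero if $\tau_k=\infty$, with $\mathbb E_\Lambda\Phi_k\le1$. Almost surely, for some $K$,*
$$\log\int\Phi_k\,d\mu_t\le S_t+2\log k+K\qquad\text{for all $k$ and all }t\ge\tau_k .$$

For a continuous function $u$ of own decision and sales, put $\bar u(p,\theta)=\int u(p,x)g(x\mid p,\theta)\,d\nu$ and $\bar u(p,\mu)=\int\bar u(p,\theta)\,d\mu$. Let $\epsilon_t=\sqrt{(S_t^++\log(t+1))/t}$.

**Lemma 3.** *For each such $u$, almost surely,*
$$\int\Big|\frac1t\sum_{s<t}\big[u(p_s,x_{s+1})-\bar u(p_s,\theta)\big]\Big|\,d\mu_t=O(\epsilon_t),\qquad \frac1t\sum_{s<t}\big[u(p_s,x_{s+1})-\bar u(p_s,\mu_s)\big]=O(\epsilon_t).$$

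This identifies limit points of beliefs.

**Lemma 4.** *Almost surely the following holds. Suppose that $S_t=o(t)$ and that, along some sequence $t_k\to\infty$,*
$$\mu_{t_k}\to\mu\quad\text{and}\quad\frac1{t_k}\sum_{s<t_k}d(p_s,p(\mu))\to0 .$$
*Then $\mu$ is an individual conjectural equilibrium. If this happens for all firms along the same sequence, then $\boldsymbol\mu\in\mathcal E$.*

**Proof.** Pass to a subsequence along which the empirical distribution of the firm's sales converges, say to $\sigma$. Apply the first estimate of Lemma 3 to a countable dense set of functions $u\in C(X)$. In the limit,
$$\int\Big|\int u\,d\sigma-\bar u(p(\mu),\theta)\Big|\,d\mu=0 .$$
Hence, for $\mu$-almost all $\theta$, the function $g(\cdot\mid p(\mu),\theta)$ is a continuous density of $\sigma$. There is only one such density, since $\nu$ has full support. So Bayes' rule leaves $\mu$ unchanged.

By the martingale law of large numbers, $t^{-1}\sum_{s<t}[u(x_{s+1})-\int uf_s\,d\nu]\to0$. If the hypothesis holds for all firms, $\sigma$ therefore also has density $f(\cdot\mid\mathbf p(\boldsymbol\mu))$. ◁

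THE INTEGRAL TEST

**Definition 3.** A *budget* is a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$. It is *admissible* if $\int_1^\infty\sqrt{\psi(u)}\,u^{-3/2}du<\infty$. A sequence $(a_t)$ *passes the test* if $a_t\le\psi(t)$ for all $t\ge1$ and some admissible $\psi$. ◁

Admissibility is equivalent to $\sum_k\sqrt{\psi(2^k)/2^k}<\infty$, and it implies $\psi(u)=o(u)$. It is preserved by taking sums and multiples, and by rescaling the argument. In all convergence results below, the budget may depend on the history.

## 4. Convergence of beliefs and decisions

For beliefs $\mu,\mu'$ and a number $I\ge1$, define
$$\Delta(\mu,\mu')=\Big(\iint d(\theta,\zeta)^2\,\mu(d\theta)\mu'(d\zeta)\Big)^{1/2},\qquad V(\mu,I)=\log\iint e^{I\,d(\theta,\zeta)^2}\mu(d\theta)\mu(d\zeta).$$
The function $\Delta$ is continuous and dominates the Wasserstein distance. It satisfies the triangle inequality, by Minkowski's inequality for independent draws. Moreover, $\Delta(\mu,\mu)=0$ only if $\mu$ is a point mass.

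We call $V(\mu,I)$ the *dispersion* of $\mu$ at precision $I$. It stays bounded as $I$ grows when $\mu$ resembles a normal law whose variance is a small multiple of $1/I$.

**Definition 4.** A *clock* for a firm is a nondecreasing process $I_t\ge1$, determined by the firm's own history up to $t$, with $I_t=O(t)$. The firm's surprise is *moderate* along a history if, for some admissible $\psi$,
$$S_t\le\psi(I_t)\quad\text{and}\quad V(\mu_t,I_t)\le\psi(I_t)\qquad\text{for all }t.\quad ◁$$

For the clock $I_t\equiv1$, dispersion is at most the squared diameter of $\Theta$, and moderate surprise means bounded surprise. The following result therefore contains the theorem of STV.

**Theorem 1.** *Fix a clock for each firm. Almost surely:*

(i) *If a firm's surprise is moderate, its beliefs converge to an individual conjectural equilibrium $\mu_\infty$ and its decisions converge to $p(\mu_\infty)$. If its clock is unbounded, $\mu_\infty$ is a point mass.*

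(ii) *If every firm's surprise is moderate, the limit is a self-confirming conjectural equilibrium.*

**Proof.** We first show that beliefs converge.

Suppose that the clock is bounded, so that $S_t$ is bounded. Under $\lambda$, the process $\int\phi\,d\mu_t$ is a bounded martingale for each $\phi$ in a countable dense subset of $C(\Theta)$. Since $\Theta$ is compact, $\mu_t$ converges $\lambda$-almost surely. By (2), it converges on almost all histories under consideration.

Now suppose that $I_t\to\infty$. Let $\tau_1=0$ and $c_k=I_{\tau_k}$, and let $\tau_{k+1}$ be the first date at which $I_t\ge2c_k$. Apply Lemma 2 to
$$\Phi_k(\theta)=e^{-V(\mu_{\tau_k},c_k)}\int e^{c_kd(\theta,\zeta)^2}\mu_{\tau_k}(d\zeta),$$
whose integral with respect to $\mu_{\tau_k}$ is one. These functions do not involve $\psi$, so neither does the exceptional null set. By Jensen's inequality,
$$c_k\,\Delta(\mu_{\tau_k},\mu_t)^2\le V(\mu_{\tau_k},c_k)+S_t+2\log k+K\qquad(t\ge\tau_k).$$

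The dispersion term is at most $\psi(c_k)$. For $t<\tau_{k+1}$ we have $S_t\le\psi(2c_k)$, and one more observation adds at most a constant. Also $k\le1+\log_2c_k$. The budget $\bar\psi(u)=\psi(u)+\log(1+\log_2u)$ is admissible, and for $\tau_k\le t\le\tau_{k+1}$ we obtain
$$\Delta(\mu_{\tau_k},\mu_t)\le K\sqrt{\frac{\bar\psi(2c_k)}{c_k}}\le3K\int_{2c_k}^{4c_k}\frac{\sqrt{\bar\psi(u)}}{u^{3/2}}\,du .$$

The intervals $[2c_k,4c_k)$ are disjoint, and $I_t<2c_k$ when $t<\tau_{k+1}$. The triangle inequality thus gives
$$\Delta(\mu_t,\mu_{t'})\le K\int_{I_t}^\infty\frac{\sqrt{\bar\psi(u)}}{u^{3/2}}\,du\qquad\text{for all }t'\ge t.\tag{3}$$
The right side tends to zero. Hence $\mu_t$ converges to a belief with $\Delta(\mu_\infty,\mu_\infty)=0$, which is a point mass.

In both cases decisions converge, by continuity of $p(\cdot)$. Since $I_t=O(t)$ and $\psi(u)=o(u)$, we have $S_t=o(t)$. Lemma 4 gives the remaining claims. ◁

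**Remarks.** Inequality (3) is also a rate. For $\psi(u)=Ku^\alpha$ with $0<\alpha<1$, it gives $\Delta(\mu_t,\mu_\infty)=O(I_t^{-(1-\alpha)/2})$. Part (i) requires nothing of the other firms, whose beliefs need not converge. ◁

The extension is needed in quite ordinary markets.

**Proposition 1.** *Let Assumption 3 hold. Let $A_i$ be the set of worlds on which firm $i$'s belief is concentrated in some element of $\mathcal E$. If $\mu_{i0}(A_i)=0$ for some $i$, then Assumption 4 fails. In particular, it fails if $\mathcal E$ is countable and some prior has no atoms.*

**Proof.** The set $A_i$ is compact. If Assumption 4 held, Theorem 1 would give $\mu_{i\infty}(A_i)=1$ with $\rho_i$-probability one. Under $\lambda_i$, beliefs form a martingale, so $\mu_{i\infty}$ has mean $\mu_{i0}$. Hence $\mu_{i\infty}(A_i)=0$ with $\lambda_i$-probability one. This contradicts absolute continuity. ◁

INFORMATION CLOCKS

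In two large classes of models, the condition on dispersion can be dropped. Define the squared Hellinger distance at decision $p$, and its cumulated version, by
$$d_p(\theta,\zeta)^2=1-\int\sqrt{g(x\mid p,\theta)g(x\mid p,\zeta)}\,d\nu,\qquad D_t(\theta,\zeta)=\sum_{s<t}d_{p_s}(\theta,\zeta)^2 .$$
The firm's *information* is $J_t=\inf_{\theta\ne\zeta}D_t(\theta,\zeta)/d(\theta,\zeta)^2$. Its conjectures are *well identified* if $d_p(\theta,\zeta)\ge c\,d(\theta,\zeta)$ for some $c>0$ and all $p,\theta,\zeta$. This implies Assumption 3.

Let $N(\eta)$ be the size of a smallest $\eta$-net of $\Theta$ for the distance $\max_{x,p}|\log g(x\mid p,\theta)-\log g(x\mid p,\zeta)|$, and put
$$\kappa_t=2\log t+\inf_{\eta>0}\{\log N(\eta)+t\eta\}.$$
Compactness gives $\kappa_t=o(t)$. The conjectures have *polynomial entropy* if $\log N(\eta)=O(\eta^{-a})$ for some $a>0$. In that case $\kappa_t=O(t^{a/(1+a)})$. If $\Theta$ is a subset of a Euclidean space and $g$ is uniformly Hölder in $\theta$, then $\kappa_t=O(\log t)$.

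**Corollary 1.** *For any prior, the firm's surprise is almost surely moderate for the clock $1+J_t/2$ on the histories where one of the following holds.*

(i) *For some admissible $\psi$ and all $t\ge1$, $S_t+\kappa_t\le\psi(1+J_t)$.*

(ii) *The conjectures are well identified and have polynomial entropy, and $S_t$ passes the test.*

**Proof.** The process $J_t$ is nondecreasing and $O(t)$. Let $\hat\theta_t$ be as in Lemma 6 of Appendix B. Since $\sqrt{D_t}$ satisfies the triangle inequality,
$$\tfrac12J_t\,d(\theta,\zeta)^2\le D_t(\theta,\hat\theta_t)+D_t(\zeta,\hat\theta_t).$$
Lemma 6 now gives $V(\mu_t,1+J_t/2)\le2(S_t+\kappa_t)+K$, which proves (i). In case (ii) we have $J_t\ge c^2t$ and $\kappa_t$ passes the test, so (i) applies. ◁

Thus, in case (ii), beliefs and decisions converge if $S_t=O(t/(\log t)^{2+\varepsilon})$. No assumption on the prior or on the set of equilibria is involved.

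The second class includes linear demand with unknown intercept and slope and truncated normal errors. Here no single price identifies the parameter. Information may even remain bounded, as Kaji, Kandori and Yamamoto (2026) show in a Gaussian version of the model.

**Corollary 2.** *Let $\Theta\subset\mathbb R^l$ be a convex body, and let the prior have a density bounded away from zero and infinity. Let $X\subset\mathbb R$ have at least two points, and suppose that*
$$g(x\mid p,\theta)=\exp\big(x\,\theta\cdot w(p)-A(\theta\cdot w(p))\big),\qquad A(y)=\log\int e^{xy}d\nu,$$
*with $w$ continuous. Let $\sigma_t$ be the smallest eigenvalue of $\sum_{s<t}w(p_s)w(p_s)^\top$. There is a clock for which surprise is moderate whenever $S_t\le\psi(1+\sigma_t)$ for some admissible $\psi$ and all $t$.*

**Proof.** On the compact range of $\theta\cdot w(p)$ we have $A''\ge a$ for some $a>0$. So $-\log L_t$ is strongly convex with modulus $a\sigma_t$. By Lemma 7, dispersion is bounded for the clock $1+a\sigma_t/16$. ◁

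**Example 2.** Take two elementary firms, and let firm $i$ objectively observe $x_i=1$ with probability $\frac12+\beta(m_j-\frac12)$. Here $m_j=2p_j-1$ is determined by the rival's price, and $0\le\beta<1$. The set $\mathcal E$ is a single point, so Assumption 4 fails.

Let $y_t=\max_i|m_{it}-\frac12|$. By (1) and Azuma's inequality, almost surely
$$y_t\le\frac\beta t\sum_{s<t}y_s+Kt^{-1/3}.$$
Induction gives $y_t=O(t^{-a})$ for $0<a<\min\{\frac13,1-\beta\}$. By Lemma 1, $S_{it}=O(t^{1-2a})$. So surprise is unbounded here, but it passes the test. ◁

## 5. Necessary and sufficient conditions

The test keeps beliefs from drifting along a continuum of equilibria. If there is no such continuum, a weaker condition suffices, and it is also necessary. We say that beliefs *vary slowly* if, for every firm,
$$\max_{\tau\le t\le2\tau}\Delta(\mu_\tau,\mu_t)\to0\quad\text{as }\tau\to\infty .$$

**Lemma 5.** *If beliefs vary slowly, the limit points of $(\boldsymbol\mu_t)$ form a connected set of vectors of point masses. If $\boldsymbol\mu_{t_k}\to\boldsymbol\mu$, then $t_k^{-1}\sum_{s<t_k}d(\mathbf p_s,\mathbf p(\boldsymbol\mu))\to0$.*

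**Proof.** Taking $t=\tau$ shows that limit points are vectors of point masses. Taking $t=\tau+1$ shows that the steps of the sequence tend to zero. In a compact metric space, such a sequence has a connected set of limit points. Finally, for each fixed $j$, slow variation gives $\boldsymbol\mu_s\to\boldsymbol\mu$ uniformly over $2^{-j}t_k\le s\le t_k$. The last claim follows by letting $j$ grow. ◁

**Theorem 2.** *Let Assumption 3 hold. Almost surely, $S_{it}=o(t)$ for all $i$ if and only if the distance from $\boldsymbol\mu_t$ to $\mathcal E$ tends to zero. If $\mathcal E$ is totally disconnected, for instance finite, this is equivalent to convergence of beliefs to an element of $\mathcal E$.*

**Proof.** The forecast error $e_s$ is a continuous function of $\boldsymbol\mu_s$ that vanishes on $\mathcal E$. If beliefs approach $\mathcal E$, Lemma 1 therefore gives $S_{it}=o(t)$.

Conversely, let surprise be sublinear. By compactness and Assumption 3, for each $r>0$ there is a $C_r$ such that $d(\theta,\zeta)^2\le r+C_rd_p(\theta,\zeta)^2$ for all $p,\theta,\zeta$. Lemma 6 and Jensen's inequality give
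$$\int d(\theta,\hat\theta_\tau)^2d\mu_t\le r+C_r\frac{S_t+\kappa_\tau+K}{\tau}\qquad(t\ge\tau).$$
For $t\le2\tau$ the fraction tends to zero. Since $r$ is arbitrary, beliefs vary slowly. By Lemmas 4 and 5, their limit points form a connected subset of $\mathcal E$. ◁

AVOIDABLE SURPRISE

If no conjecture matches objective demand at the limit prices, beliefs may converge while surprise grows linearly. We then count only the surprise that a better choice of world would have avoided.

Suppose that, for every $i$ and $\mathbf p$, the function
$$\theta\mapsto\int f_i(x\mid\mathbf p)\log g_i(x\mid p_i,\theta)\,d\nu_i$$
has a unique maximizer $b_i(\mathbf p)$, the *best fit*. The map $b_i$ is then continuous. Let $R_i(\mathbf p,\theta)\ge0$ be the shortfall of the function from its maximum. Firm $i$'s *avoidable surprise* is
$$U_{it}=\sum_{s<t}\log\frac{g_i(x_{i,s+1}\mid p_{is},b_i(\mathbf p_s))}{q_{is}(x_{i,s+1})}.$$

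Let $\mathcal E^*$ be the set of vectors $\boldsymbol\mu$ in which each $\mu_i$ is the point mass at $b_i(\mathbf p(\boldsymbol\mu))$. These are the Berk–Nash equilibria in pure decisions. They are conjectural equilibria, because Bayes' rule does not move a point mass.

**Theorem 3.** *Suppose that best fits are unique and that priors have full support. Almost surely:*

(i) *If all beliefs converge, then $U_{it}=o(t)$ for all $i$.*

(ii) *If $U_{it}=o(t)$ for all $i$, the limit points of beliefs form a connected subset of $\mathcal E^*$. Hence, if $\mathcal E^*$ is totally disconnected, beliefs converge if and only if all avoidable surprise is sublinear.*

(iii) *Suppose in addition that all conjectures have polynomial entropy, and that $R_i(\mathbf p,\theta)\ge c\,d(\theta,b_i(\mathbf p))^2$ for some $c>0$ and all $i,\mathbf p,\theta$. If every $U_{it}$ passes the test, beliefs converge to an element of $\mathcal E^*$.*

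**Proof.** Bayes' rule can be written as
$$\log\frac{d\mu_t}{d\mu_0}(\theta)=U_t-\sum_{s<t}R(\mathbf p_s,\theta)-\xi_t(\theta),\tag{4}$$
where, for fixed $\theta$, $\xi_t(\theta)$ is a martingale with uniformly bounded increments under the objective law.

Take $\eta_t$ with $2\log t+\log N(\eta_t)+t\eta_t\le\kappa_t+1$. By Azuma's inequality and the Borel–Cantelli lemma, the maximum of $|\xi_t|$ over a smallest $\eta_t$-net is almost surely $O(\sqrt{t\kappa_t})$. Replacing $\theta$ by a nearest point of the net changes $\xi_t$ by at most $2t\eta_t$. Hence
$$\sup_\theta|\xi_t(\theta)|=O(\sqrt{t\kappa_t})=o(t).$$

(i) Let $\mathbf p_t\to\mathbf p$. Exponentiating (4) and integrating gives $1=e^{U_t+o(t)}\int e^{-tR(\mathbf p,\theta)}d\mu_0$. The integral is $e^{o(t)}$, since $\min_\theta R(\mathbf p,\theta)=0$ and $\mu_0$ has full support. So $U_t=o(t)$.

(ii) The integral of the left side of (4) with respect to $\mu_t$ is a relative entropy, and so is nonnegative. Thus
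$$\sum_{s<t}\int R(\mathbf p_s,\theta)\,d\mu_t\le U_t+O(\sqrt{t\kappa_t}).\tag{5}$$
Let $\beta_t$ be the empirical distribution of $b(\mathbf p_s)$ over $s<t$. For each $r>0$, compactness gives a $C_r$ with $d(\theta,b(\mathbf p))^2\le r+C_rR(\mathbf p,\theta)$. So (5) yields $\Delta(\mu_t,\beta_t)\to0$. For $\tau\le t\le2\tau$ we have $\beta_\tau\le2\beta_t$, and therefore
$$\Delta(\mu_\tau,\mu_t)\le\Delta(\mu_\tau,\beta_\tau)+\sqrt2\,\Delta(\beta_t,\mu_t).\tag{6}$$
Hence beliefs vary slowly. If $\boldsymbol\mu_{t_k}\to\boldsymbol\mu$, Lemma 5 shows that $\beta_{t_k}$ tends to the point mass at $b(\mathbf p(\boldsymbol\mu))$. So does $\mu_{t_k}$, and thus $\boldsymbol\mu\in\mathcal E^*$.

(iii) Now $\sqrt{t\kappa_t}$ passes the test, so (5) gives $\Delta(\mu_t,\beta_t)^2\le\psi(t)/t$ for an admissible $\psi$. By (6), the numbers $\max_{2^k\le t\le2^{k+1}}\Delta(\mu_{2^k},\mu_t)$ are summable. Beliefs therefore converge, and the limit lies in $\mathcal E^*$ by (i) and (ii). ◁

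## 6. Learning without identification

We return to Assumptions 1 and 2 alone. In this generality the clock in Theorem 1 cannot be replaced by calendar time, however slowly surprise grows. The example is in the spirit of Freedman (1963). Jin (2026) finds related failures of convergence under correct specification.

**Example 3.** Let $\psi$ be any unbounded budget. A single firm has one decision and observes tosses of a fair coin. A world is a pair in $[\frac14,\frac34]\times\{-1,1\}$. The first coordinate is the conjectured probability of heads, and the second has no observable effect.

The prior puts mass $2^{-k}$ on $(\frac12+\eta_k,(-1)^k)$ for $k\ge1$, where $\eta_1=\frac14$. Let $\ell_{kt}$ be the likelihood ratio of the $k$-th atom to the fair coin. It tends to zero almost surely. Given $\eta_1,\dots,\eta_k$, choose a date $t_k$, later than those chosen before, such that
$$\psi(t_k)\ge k\quad\text{and}\quad\Pr\big(\max\nolimits_{j\le k}\ell_{jt_k}\le4^{-k}\big)\ge1-2^{-k}.$$
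Then choose $\eta_{k+1}\in(0,\eta_k)$ so small that any bias of at most $\eta_{k+1}$ has likelihood ratio within $1/(k+1)$ of one on all histories of length at most $t_k$.

For $t_{k-1}<t\le t_k$ we have $e^{-S_t}=\sum_j2^{-j}\ell_{jt}\ge2^{-k-1}$, so $S_t=O(\psi(t))$. By the Borel–Cantelli lemma, the probability that $\mu_{t_k}$ gives to the sign $(-1)^{k+1}$ almost surely tends to $\frac23$. Beliefs do not converge. ◁

Decisions behave better, because they are optimal. The proof below compares the profit a firm expects with the profit it has earned, as Monderer, Samet and Sela (1997) do for fictitious play.

**Theorem 4.** *Almost surely, if every firm's surprise passes the test, then $\mathcal E$ is not empty and*
$$\min_{\boldsymbol\mu\in\mathcal E}\ \frac1T\sum_{s<T}d(\mathbf p_s,\mathbf p(\boldsymbol\mu))\to0\quad\text{as }T\to\infty .$$
*If the set $\mathbf p(\mathcal E)$ is totally disconnected, a single $\boldsymbol\mu\in\mathcal E$ serves for all $T$.*

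**Proof.** For one firm, define
$$a_t=\frac1t\sum_{s<t}\pi(p_s,x_{s+1}),\qquad G_t=\Pi(p_t,\mu_t)-\frac1t\sum_{s<t}\Pi(p_s,\mu_t),\qquad \xi_t=\pi(p_t,x_{t+1})-\Pi(p_t,\mu_t).$$
Optimality gives $G_t\ge0$. Lemma 3 with $u=\pi$ gives $\Pi(p_t,\mu_t)-a_t=G_t+O(\epsilon_t)$ and $\sum_{s<t}\xi_s=O(t\epsilon_t)$. Hence
$$a_{t+1}-a_t=\frac{G_t+\xi_t+O(\epsilon_t)}{t+1}.$$
The test implies $\epsilon_t\to0$ and $\sum_t\epsilon_t/t<\infty$. Summation by parts shows that $\sum_t\xi_t/(t+1)$ converges. Since $a_t$ is bounded, $\sum_tG_t/t<\infty$.

This holds for every firm. So there are dates $t(T)\in[T,2T]$ along which $\sum_iG_{it}\to0$. By Assumption 1 and compactness, for each $r>0$ there is a $C_r$ with
$$d(p,p(\mu))\le r+C_r\,[\Pi(p(\mu),\mu)-\Pi(p,\mu)]\quad\text{for all }p,\mu .$$
It follows that $t^{-1}\sum_{s<t}d(\mathbf p_s,\mathbf p_t)\to0$ along $t=t(T)$. By Lemma 4, every limit point of $\boldsymbol\mu_{t(T)}$ lies in $\mathcal E$. Since $T\le t(T)\le2T$, the first claim follows.

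The empirical distributions of $\mathbf p_0,\dots,\mathbf p_{T-1}$ move by vanishing steps. Their limit points thus form a connected set of point masses on $\mathbf p(\mathcal E)$, which proves the second claim. ◁

## 7. Exactness of the test

Call a firm *regular* if its worlds form a convex body in some $\mathbb R^l$, its conjectures are well identified and uniformly Lipschitz in $\theta$, and its prior has a density bounded away from zero. Elementary firms are regular. By Corollary 1 and Theorem 1, a regular firm's beliefs converge in every market, almost surely, whenever its surprise stays within an admissible budget. The converse is also true for budgets of regular growth.

**Theorem 5.** *Let $\psi$ be a budget that is not admissible. Suppose that, for large $t$, $\psi(t)/t$ is nonincreasing and $\psi(t)/\sqrt t$ is nondecreasing.*

(i) *There is a market with two elementary firms in which, almost surely, both have surprise $O(\psi(t))$ and*
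$$\liminf_t p_{1t}=\tfrac58,\qquad\limsup_t p_{1t}=\tfrac78 .$$

(ii) *Any regular firm can be added to this market in such a way that, almost surely, its surprise is $O(\psi(t))$ and its beliefs do not converge.*

The idea is that the price of firm 2 converges at a polynomial rate, and so reveals the order of magnitude of the date. This lets a stationary demand function push firm 1 up and down over ever longer stretches of time.

**Proof.** We may assume $\psi(t)/t\to0$, since otherwise we can use the smaller budget $t/(\log t)^2$. Let $\varepsilon(t)$ be a small multiple of $\sqrt{\psi(t)/t}$ for large $t$, and constant on an initial interval. We can arrange that $\varepsilon$ is continuous on $[1,\infty)$, is at most $\frac18$, and decreases to zero, while $t^{1/4}\varepsilon(t)$ is nondecreasing. Then
$$\int_1^\infty\frac{\varepsilon(u)}u\,du=\infty,\qquad\sum_{s=1}^t\varepsilon(s)^2\le2t\,\varepsilon(t)^2=O(\psi(t)),\qquad\sqrt t=O(t\,\varepsilon(t)^2).\tag{7}$$
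Throughout, $m_i=2p_i-1$, and the firms' draws are independent given prices.

*Step 1. Firm 2.* Let firm 2 observe $x_2=1$ with a fixed probability $\theta^*\in(\frac14,\frac34)$. Its posterior mean at date $t$ can take at most $t+1$ values, and these do not depend on $\theta^*$. Since $\sum_t(t+1)t^{-3}<\infty$, Lebesgue-almost every $\theta^*$ is at distance at least $t^{-3}$ from all these values for all large $t$. Fix such a $\theta^*$, and put $y_t=|m_{2t}-\theta^*|$. By (1) and Hoeffding's inequality, almost surely
$$t^{-3}\le y_t\le t^{-1/3}\quad\text{for all large }t.\tag{8}$$
By Lemma 1, $S_{2t}=O(t^{1/3})$.

*Step 2. The demand of firm 1.* Substituting $u=t^9$ in (7) shows that $\sum_t\varepsilon(t^9)/(t+1)=\infty$. Choose positive integers $a_j<b_j$ with $b_j^9<a_{j+1}$ and
$$\sum_{t=a_j}^{b_j}\frac{\varepsilon(t^9)}{t+1}\ge2 .$$
Take a continuous function $\chi:[1,\infty)\to[-1,1]$ that equals $(-1)^j$ on $[a_j,b_j^9]$. Define $v(y)=\varepsilon(y^{-3})\chi(y^{-3})$ for $0<y\le\frac12$, and $v(0)=0$. Then $v$ is continuous.

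Let firm 1 observe $x_1=1$ with probability $m_1+v(|m_2-\theta^*|)$. This is a continuous function of prices with values in $[\frac18,\frac78]$. Write $v_t=v(y_t)$. By (8), $y_t^{-3}\in[t,t^9]$ for large $t$. So for large $t$ and large $j$,
$$|v_t|\le\varepsilon(t),\qquad\sum_{t=a_j}^{b_j}\frac{(-1)^jv_t}{t+1}\ge2.\tag{9}$$
The forecast error of firm 1 is $e_t\le6v_t^2$. Lemma 1 and (7) give $S_{1t}=O(t\,\varepsilon(t)^2)$.

*Step 3. Oscillation.* Write $m_t$ and $z_t$ for the posterior mean and the observed frequency of firm 1. Then
$$z_{t+1}-z_t=\frac{m_t-z_t+v_t+\xi_t}{t+1},$$
where the $\xi_t$ are bounded martingale differences. The series $\sum_t\xi_t/(t+1)$ converges almost surely.

Suppose that $\limsup m_t<\frac34$. By (1), eventually $\bar z_t<\frac34$. Then $z_t\le\bar z_t$, and so $m_t-z_t\ge-3t^{-1/2}$. Summing over $a_j\le t\le b_j$ for even $j$ and using (9), we find
$$z_{b_j+1}-z_{a_j}\ge2-o(1).$$
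This is impossible for frequencies. Hence $\limsup m_t=\frac34$. The symmetric argument with odd $j$ gives $\liminf m_t=\frac14$, which proves (i).

*Step 4. The third firm.* Take an injective affine map $\Gamma:[\frac14,\frac34]\to\Theta_3$, and set
$$f_3(\cdot\mid\mathbf p)=g_3(\cdot\mid p_3,\Gamma(m_1)).$$
The first two firms are unaffected. In this step $L_t$, $Q_t$ and $F_t$ refer to firm 3.

For any $\theta\in\Theta_3$, the set $\theta+(\Theta_3-\theta)/t$ lies in $\Theta_3$ and has prior mass at least a constant times $t^{-l}$. On this set, $\log L_t$ varies by at most a constant. Hence, uniformly in $\theta$,
$$\log Q_t\ge\log L_t(\theta)-O(\log t).$$

For $u\in[\frac14,\frac34]$, the Lipschitz condition and Assumption 2 give a constant $C$ with
$$\int\frac{f_3(x\mid\mathbf p_s)^2}{g_3(x\mid p_{3s},\Gamma(u))}\,d\nu_3\le1+C(m_s-u)^2 .$$
Therefore the random variable
$$\frac{F_t}{L_t(\Gamma(u))}\exp\Big(-C\sum_{s<t}(m_s-u)^2\Big)$$
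has mean at most one. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $t^3$ at all $t+1$ points $u=\frac14+\frac j{2t}$, $0\le j\le t$. Choosing the point nearest to $m_t$ and using Lemma 1, we obtain
$$S_{3t}\le2C\sum_{s<t}(m_s-m_t)^2+O(\log t).\tag{10}$$

Firm 1 is well identified and has $\kappa_\tau=O(\log\tau)$. Lemma 6 and the bound on $S_{1t}$ thus give $|m_t-m_\tau|\le K\varepsilon(\tau)$ for $1\le\tau\le t\le2\tau$. Apply this along $s,2s,4s,\dots$, and use $\varepsilon(\tau)\le\varepsilon(t)(t/\tau)^{1/4}$ for $\tau\le t$. The result is
$$|m_t-m_s|\le K\varepsilon(t)(t/s)^{1/4}\qquad(1\le s\le t).$$
So (10) gives $S_{3t}=O(t\,\varepsilon(t)^2)=O(\psi(t))$.

All three firms have sublinear surprise, so by Theorem 2 beliefs approach $\mathcal E$. In each element of $\mathcal E$ the worlds satisfy $\theta_3=\Gamma(\theta_1)$. By Step 3, the beliefs of firm 3 therefore have the point masses at $\Gamma(\frac14)$ and $\Gamma(\frac34)$ as limit points. ◁

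**Remarks.** By Lemma 7, an elementary firm has bounded dispersion for the clock $1+t/16$. So the test in Theorem 1 is exact as well. The objective demand in the construction is continuous, as the model requires, but it is not Lipschitz. We do not determine the threshold under smoothness restrictions on objective demand. ◁

## APPENDIX A. CHANGE OF MEASURE

Let $Y_t\ge0$ be a $\lambda$-martingale for the firm's own history $h_t$. Then $Y_te^{-S_t}$ is a $\rho$-supermartingale, because
$$\mathbb E_\rho\big[Y_{t+1}e^{-S_{t+1}}\mid h_t\big]=e^{-S_t}\int_{\{\bar f_t>0\}}Y_{t+1}\,q_t\,d\nu\le Y_te^{-S_t}.$$
A nonnegative supermartingale is almost surely bounded. Hence, almost surely,
$$\log Y_t\le S_t+K\quad\text{for all }t.\tag{11}$$
On histories of finite length, $\rho$ is absolutely continuous with respect to $\lambda$. So the choice of versions of $Y_t$ does not matter.

**Proof of Lemma 1.** The first inequality is (11) with $Y_t=1$. For the others, consider
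$$\prod_{s<t}\frac{\bar f_s(x_{s+1})}{f_s(x_{s+1})}\qquad\text{and}\qquad\prod_{s<t}\frac{f_s(x_{s+1})}{q_s(x_{s+1})(1+e_s)} .$$
Since $\int\bar f_s\,d\nu=1$ and $\int f_s^2/q_s\,d\nu=1+e_s$, both are nonnegative supermartingales under the objective law, given the history of all firms. Both are thus almost surely bounded. Take logarithms and use $\log(1+e_s)\le e_s$. ◁

**Proof of Lemma 2.** The process $Y_t=\mathbb E_\Lambda[\sum_kk^{-2}\Phi_k\mid h_t]$ is a nonnegative $\lambda$-martingale. Under $\Lambda$, the conditional law of $\theta$ given $h_t$ is $\mu_t$. So $Y_t\ge k^{-2}\int\Phi_k\,d\mu_t$ on the event $\{\tau_k\le t\}$. Apply (11). ◁

**Proof of Lemma 3.** We may assume $|u|\le1$. Let $M_t$ be either of the two sums, without the factor $1/t$. Under $\Lambda$ it is a martingale, in the first case conditionally on $\theta$. Given the past, each increment lies in an interval of length two. Hoeffding's lemma gives $\mathbb E_\Lambda e^{aM_t}\le e^{a^2t/2}$ for all real $a$.

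Put $a=Z/\sqrt{2t}$, with $Z$ an independent standard normal variable, and integrate over $Z$. This gives $\mathbb E_\Lambda e^{M_t^2/4t}\le\sqrt2$. Apply Lemma 2 with $\tau_k=k$ and $\Phi_k=e^{M_k^2/4k}/\sqrt2$. By Jensen's inequality,
$$\int M_t^2\,d\mu_t\le4t\,(S_t+2\log t+K).$$
Both estimates follow, since the second sum does not depend on $\theta$. ◁

## APPENDIX B. CONCENTRATION OF BELIEFS

**Lemma 6.** *There are worlds $\hat\theta_\tau$, determined by the firm's history up to $\tau$, such that almost surely, for some $K$,*
$$\log\int e^{D_\tau(\theta,\hat\theta_\tau)}d\mu_t\le S_t+\kappa_\tau+K\qquad\text{for all }1\le\tau\le t .$$

**Proof.** Choose $\eta=\eta_\tau$ with $2\log\tau+\log N(\eta)+\tau\eta\le\kappa_\tau+1$. Let $\hat\theta_\tau$ be the first maximizer of $L_\tau$ in an enumeration of a smallest $\eta$-net. Then $L_\tau(\hat\theta_\tau)\ge e^{-\tau\eta}L_\tau(\theta)$ for every $\theta$. Consequently
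$$e^{D_\tau(\theta,\hat\theta_\tau)}\le e^{\tau\eta/2}\sum_{\zeta}\sqrt{\frac{L_\tau(\zeta)}{L_\tau(\theta)}}\;e^{D_\tau(\theta,\zeta)},$$
where the sum runs over the net.

Under $\Lambda$, given $\theta$, each summand is a product of $\tau$ factors. The factor for date $s$ has conditional mean $(1-\delta)e^{\delta}\le1$, where $\delta=d_{p_s}(\theta,\zeta)^2$. So the left side has $\Lambda$-mean at most $N(\eta)e^{\tau\eta/2}$. Divide by this number and apply Lemma 2 with $\tau_k=k$. ◁

**Lemma 7.** *Let $\Theta\subset\mathbb R^l$ be a convex body, and let the prior have a positive density whose values differ by a factor of at most $M$. Suppose that $W=-\log L_t$ is strongly convex with modulus $a\ge0$, and let $\hat\theta$ minimize $W$ on $\Theta$. Then*
$$\int e^{a|\theta-\hat\theta|^2/8}d\mu_t\le2^lM,\qquad V(\mu_t,1+a/16)\le(\operatorname{diam}\Theta)^2+2\log(2^lM).$$

**Proof.** Strong convexity and $W(\hat\theta)\le W(\theta)$ give
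$$W\Big(\frac{\theta+\hat\theta}2\Big)\le W(\theta)-\frac a8|\theta-\hat\theta|^2 .$$
The map $\theta\mapsto(\theta+\hat\theta)/2$ sends $\Theta$ into itself and has Jacobian $2^{-l}$. Hence
$$\int_\Theta e^{a|\theta-\hat\theta|^2/8-W(\theta)}d\theta\le2^l\int_\Theta e^{-W(\theta)}d\theta,$$
which proves the first bound. The second follows from $|\theta-\zeta|^2\le2|\theta-\hat\theta|^2+2|\zeta-\hat\theta|^2$. ◁

For an elementary firm, $W''\ge t$, $\hat\theta=\bar z_t$ and $l=M=1$. Jensen's inequality then gives $(m_t-\bar z_t)^2\le(8\log2)/t$, which implies (1).
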